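# Irreciprocity in Threshold Nets: Nearly Reversible Nets Are Nearly Local

Claude

*Autonomous unpublished manuscript*

Let threshold neurons read $n$ independent all-or-none inputs whose firing probabilities are bounded away from 0 and 1. Suppose that a number of these neurons proportional to $n$ depend appreciably on synapses other than their $K$ strongest, where $K$ is a sufficiently large constant. It is shown that the joint entropy of the outputs then falls short of the sum of their separate entropies by an amount proportional to $n$, whatever the weights and thresholds. The same holds for independent inputs of any fixed non-Gaussian law with finite fourth moment, and it fails for Gaussian inputs. It follows that a closed net started in a uniformly random state either loses a fixed fraction of the information in that state in one step, or is closely approximated in that step by a net with boundedly many synapses on each neuron. The constants are independent of $n$, but are not computed.

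## 1. Introduction

McCulloch and Pitts (1943) asked how the behavior of a net can be calculated from its structure, and which behaviors can be realized. Kleene (1956) gave these questions their lasting answer. They also asked how far the present activity of a net determines its past. They concluded that causality in a net is *irreciprocal*: each state fixes the next, but does not fix the one before, because a neuron can be fired in several ways. Much of their account of knowledge and abstraction rests on this conclusion.

It is not true of every net. A ring of neurons, each copying its predecessor, forgets nothing. There are even nets of $n$ threshold neurons that pass through all $2^n$ states in one cycle (Chvátal and Goldsmith, 2012; Muscinelli, Gerstner and Brea, 2017). What one neuron leaves ambiguous, the others may resolve. So the question is which nets must forget, and how much.

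The same question arises in sensory coding. A net preserves a uniformly random state exactly when its outputs are independent and unbiased. Barlow (1989) proposed independent outputs as an aim of sensory processing, and Nadal and Parga (1994) and Bell and Sejnowski (1995) connected this aim with the greatest transmission of information. Can suitably chosen weights achieve it, even approximately, in a population of all-or-none neurons each of which sums many weak inputs?

The closest earlier results concern random weights. Gardner and Derrida (1989) and Györgyi (1990) studied when $n$ binary variables are determined by the signs of random linear forms in them. Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) proved the formula for the transmitted information when the weights are independent and identically distributed. Numerically, about $1.249n$ signs are needed. Gabrié et al. (2018) treat rotationally invariant ensembles, in part heuristically. These results leave open what designed or learned weights can do.

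For arbitrary weights there is the Darmois–Skitovich theorem, on which independent component analysis is based (Comon, 1994). It says that two independent linear forms in independent variables can share only Gaussian terms. It uses the full values of the forms, and it concerns pairs. Here only one bit of each form is seen, and every fixed number of outputs may be asymptotically independent.

We prove a bound of order $n$ that holds for all weights (Theorem 1). We know of no earlier bound of this kind. For a uniformly random initial state, it shows that a net which forgets little must consist almost entirely of neurons governed by a bounded number of synapses (Theorem 3). It also shows that a net without dominant synapses forgets a fixed fraction of its state at once (Theorem 4).

The idea is to send the outputs backward along the weak synapses, so that input $i$ receives a sum $U_i$ of many small terms. If the outputs are nearly independent, $U_i$ is nearly Gaussian. But $U_i$ also contains an echo of the input $X_i$, added to a quantity independent of $X_i$. By a theorem of Cramér (1936), a Gaussian variable has no independent non-Gaussian summand. The work lies in making this argument valid with no assumption on the weight matrix.

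Several of the devices are borrowed. The division of a neuron into strong synapses and a regular remainder follows Servedio (2007). The search for a nearly empty range of scales is familiar from regularity lemmas, and the removal of one input from the cavity method. The use of a small covering set is in the spirit of Chatterjee and Dembo (2016).

## 2. The Theory: A Single Layer

A *layer* on $n$ inputs is a finite collection of neurons subject to three assumptions.

1. The inputs $X_1,\dots,X_n$ are independent real random variables, shifted and scaled to have mean 0 and variance 1.
2. Their laws belong to an *admissible* family $\mathcal P$ of such standardized laws. This means that the fourth moments are bounded by one constant $\kappa$, and that the standard Gaussian law is not in the weak closure of $\mathcal P$.
3. Neuron $j$ has output $Y_j=\mathbf 1[\sum_i w_{ji}X_i\ge\theta_j]$. The weights are arbitrary real numbers. The thresholds may be constant or random, with any joint law, provided the vector of thresholds is independent of the vector of inputs.

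All-or-none inputs with firing probabilities in $[p,1-p]$, for fixed $p>0$, form an admissible family. So does any single standardized non-Gaussian law with finite fourth moment. Absolute inhibition by an all-or-none input is included as a large negative weight.

Rank the synapses of neuron $j$ by decreasing $|w_{ji}|$, breaking ties in any fixed way. Let $Y_j^{[k]}$ be its output when all inputs of rank greater than $k$ are replaced by their mean, 0. Call the neuron **$(K,\delta)$-local** if
$$P\big(Y_j\ne Y_j^{[k]}\big)\le\delta\quad\text{for some }0\le k\le K,$$
and **$(K,\delta)$-diffuse** otherwise.

The **redundancy** of the output $Y=(Y_1,\dots,Y_m)$ is
$$R=\sum_j H(Y_j)-H(Y),$$
with natural logarithms. Put $q=EY$, and let $Y^*$ have independent coordinates with the same means. Then $R$ is the relative entropy of $Y$ with respect to $Y^*$. It cannot increase when neurons are discarded. The variational formula for relative entropy gives, for every function $\phi$,
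$$E\phi(Y)\le R+\ln Ee^{\phi(Y^*)}.\tag{1}$$

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms of vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. Three lemmas prepare the main theorem.

**LEMMA 1.** *Let $Z=\sum w_iX_i$, and let $B$ be independent of the inputs occurring in $Z$. With $C$ depending only on $\mathcal P$:*

*(a) If $\sum w_i^2\ge\frac12$ and every $|w_i|\le\tau$, then $P(|Z+B|\le r)\le 2r+C\tau$ for $r\ge0$.*

*(b) If at least $k$ of the $|w_i|$ are at least $u>0$, then $P(|Z+B|\le r)\le Cr/(u\sqrt k)$ for $r\ge u$.*

*Proof.* Condition on $B$. Part (a) is the Berry–Esseen theorem.

For (b) we use the Kolmogorov–Rogozin inequality (Petrov, 1995). It says that if each of $k$ independent variables gives probability at most $1-c$ to every interval of length $u$, then their sum gives probability at most $C_0r/(u\sqrt{ck})$ to every interval of length $2r\ge u$, with $C_0$ absolute. To check the hypothesis, let $X'$ be an independent copy of an input $X$. The Paley–Zygmund inequality gives $P(|X-X'|>1)\ge1/(2\kappa+6)$. Hence the probability that $X$ lies in any given unit interval is bounded away from 1. ∎

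**LEMMA 2.** *Let $Y\in\{0,1\}^m$ have redundancy $R$.*

*(a) If $\|\Gamma\|\le L$, then $E|\Gamma(Y-q)|^2\le L^2R+\|\Gamma\|_F^2$.*

*(b) Write $y^j$ for $y$ with its $j$th bit changed. Let $\mathcal F$ be a finite family of functions, each satisfying $\sum_j(f(y)-f(y^j))^2\le v$ for all $y$. Then*
$$E\max_{f\in\mathcal F}\big(f(Y)-Ef(Y^*)\big)\le2\sqrt{v\,\big(R+\ln(2|\mathcal F|)\big)}.$$

*Proof.* (a) By scaling, take $L=1$. Let $\sigma_l$ be the singular values of $\Gamma$, and $\zeta$ an independent standard Gaussian vector. Hoeffding's inequality $Ee^{\langle z,Y^*-q\rangle}\le e^{|z|^2/8}$ gives
$$Ee^{|\Gamma(Y^*-q)|^2}=Ee^{\sqrt2\langle\Gamma^{\mathsf T}\zeta,\,Y^*-q\rangle}\le Ee^{|\Gamma^{\mathsf T}\zeta|^2/4}=\prod_l(1-\sigma_l^2/2)^{-1/2}\le e^{\|\Gamma\|_F^2}.$$
Now apply (1).

(b) The hypothesis on $f$ implies $P(f(Y^*)-Ef(Y^*)>t)\le e^{-t^2/2v}$ for $t>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). Put $\Phi(y)=\max_f(f(y)-Ef(Y^*))_+$. Integrating the tail bound for each $f$ gives $Ee^{\Phi(Y^*)^2/4v}\le2|\mathcal F|$. By (1), $E\Phi(Y)^2\le4v(R+\ln(2|\mathcal F|))$. ∎

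Let $\Psi$ be the class of functions
$$\psi(a,u)=\frac{\cos(\alpha a+\beta u+\gamma)}{(1+|\alpha|+|\beta|)^3},\qquad\alpha,\beta,\gamma\in\mathbb R.$$
It is closed under negation. The first derivative in $a$, and the first three derivatives in $u$, are at most 1 in absolute value.

**LEMMA 3.** *For every admissible $\mathcal P$ and every $b>1$ there is $\rho>0$ such that no real random variables $X,A,V,U,G$ satisfy all of the following.*

*(i) $X$ has its law in $\mathcal P$ and is independent of $(A,V)$. The variable $G$ is centered Gaussian, possibly of variance zero, and is independent of $A$.*

*(ii) $E|A|$, $EU^2$ and $EG^2$ are at most $b$, and $E[XU]\ge1/b$.*

*(iii) $E|U-V-AX|\le\rho$, and $|E\psi(A,U)-E\psi(A,G)|\le\rho$ for all $\psi\in\Psi$.*

*Proof.* Otherwise take a sequence of such quintuples with $\rho\to0$. The moment bounds make $X,A,U,G$ tight, and (iii) then makes $V$ tight. Pass to a limit in law.

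The independences in (i) persist, and $G$ remains Gaussian. The limit $X$ has mean 0 and variance 1 by the fourth moment bound, so by admissibility it is not Gaussian. By (iii), $U=V+AX$, and $(A,U)$ has the same characteristic function as $(A,G)$. Finally $E[XU]\ge1/b$, because Hölder's inequality bounds the products $XU$ in $L^{4/3}$ along the sequence.

For almost every $a$, condition on $A=a$. Then $X$ keeps its law, $V$ is independent of $X$, and $V+aX$ is Gaussian. Cramér's theorem says that independent summands of a Gaussian variable are Gaussian, constants being counted as Gaussian. Hence $a=0$. Thus $U=V$ is independent of $X$, and $E[XU]=0$, a contradiction. ∎

**THEOREM 1.** *For every admissible $\mathcal P$ and every $\delta\in(0,1)$ there are $K$ and $\varepsilon>0$ with the following property. If a layer on $n$ inputs contains at least $\delta n$ neurons that are $(K,\delta)$-diffuse, then its redundancy is at least $\varepsilon n$.*

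*Proof.* The letters $C$ and $c$ denote positive constants depending only on $\mathcal P$ and $\delta$. A number $\eta\in(0,1)$ will be taken sufficiently small in terms of these constants, which do not depend on it. To each integer $k\ge1$ attach
$$L=\sqrt k/\eta^2,\qquad s=\eta^2/L^2,\qquad\tau=(\eta s)^3,\qquad k^+=\lceil\tau^{-4}\rceil.$$
Put $k_0=1$, $k_{l+1}=k_l^+$ and $\ell=\lceil\eta^{-2}\rceil$. Choose
$$K=k_\ell,\qquad\varepsilon=\eta^6/K.$$
For every $k\le K$ we then have $\varepsilon\le s\le\eta^2$ and $\tau\le\eta s^2$.

Suppose a layer satisfies the hypothesis but has $R<\varepsilon n$. Keep $m=\lceil\delta n\rceil\le n$ diffuse neurons and discard the rest. The existence of a diffuse neuron forces $n>K$.

*Step 1. Separation of the weak synapses.* Let $M$ be the $m\times n$ matrix with entries $M_{ji}=E[Y_jX_i]$. The inputs are orthonormal, so by Bessel's inequality every row of $M$ has length at most 1. In particular $\|M\|_F^2\le n$.

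There is therefore an $l<\ell$ for which the entries at synapses of rank in $(k_l,k_{l+1}]$ have sum of squares at most $\eta^2n$. Fix $k=k_l$, with its $L,s,\tau,k^+$. Call a synapse *strong* if its rank is at most $k$, *weak* if its rank exceeds $k^+$, and *intermediate* otherwise. Split $M$ accordingly, writing $N$ for the weak part:
$$M=M^{\rm str}+M^{\rm int}+N,\qquad\|M^{\rm int}\|_F\le\eta\sqrt n.$$

Write $S_j=\sum_iw_{ji}X_i-\theta_j=Z_j+B_j$, where $Z_j$ is the sum over the weak synapses. The two terms are independent. Since the neuron is diffuse and $k^+\le K$, the event
$$D_j=\{Y_j\ne\mathbf 1[B_j\ge0]\}$$
has probability greater than $\delta$. Thus $Z_j$ is not identically zero. Multiply the weights and threshold of neuron $j$ by a positive number so that $EZ_j^2=1$. For every $i$ put $S_j^i=S_j-w_{ji}X_i$.

We claim that
$$|w_{ji}|\le\tau\ \text{ and }\ |N_{ji}|\le C\tau\ \text{ at weak synapses},\qquad\|N\|_F^2\ge cn.\tag{2}$$

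On $D_j$ we have $|B_j|\le|Z_j|$, so Chebyshev's inequality gives $P(|B_j|\le\sqrt{2/\delta})\ge\delta/2$. If a weak weight exceeded $\tau$ in absolute value, so would all $k^+$ weights occurring in $B_j$. Lemma 1(b) would then give $\delta/2\le C/(\tau\sqrt{k^+})\le C\tau$, which is false for small $\eta$. This proves the first bound.

Since $S_j^i$ is independent of $X_i$, at a weak synapse we have
$$|N_{ji}|=\big|E\,X_i\big(\mathbf 1[S_j\ge0]-\mathbf 1[S_j^i\ge0]\big)\big|\le E\big[\,|X_i|\,;\ |S_j^i|\le\tau|X_i|\,\big]\le C\tau,$$
by Lemma 1(a) applied conditionally on $X_i$. This proves the second bound.

Finally, $E[Z_j\mathbf 1[B_j\ge0]]=0$. Using Lemma 1(a) again,
$$\sum_iN_{ji}w_{ji}=E[Y_jZ_j]=E\big[|Z_j|;D_j\big]\ge\frac\delta8\Big(\delta-P\big(|Z_j|\le\delta/8\big)\Big)\ge\frac{\delta^2}{16}.$$
The weak weights form a unit vector, so every row of $N$ has length at least $\delta^2/16$. This completes (2).

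*Step 2. Removal of the large singular values.* Let $Q$ be any orthogonal projection in $\mathbb R^m$ of rank at most $\eta^2n$. Apply Bessel's inequality to each coordinate of $Q(Y-q)$, and then Lemma 2(a):
$$\|QM\|_F^2\le E|Q(Y-q)|^2\le2\eta^2n.\tag{3}$$

Call an input a *hub* if it makes more than $k/\eta^2$ strong synapses. There are at most $\eta^2n$ hubs. Taking $Q$ to be the projection on the span of their columns in $M$, we see from (3) that these columns have total squared length at most $2\eta^2n$.

Let $M'$ be $M^{\rm str}$ with the hub columns set to zero. Then $\|M^{\rm str}-M'\|_F^2\le2\eta^2n$. The Cauchy–Schwarz inequality in each row gives $|M'z|^2\le(k/\eta^2)|z|^2$ for every $z$.

Use the singular value decomposition to write $N=T+T'$, where $T'$ collects the singular values exceeding $L$. Let $Q$ now be the projection on the range of $T'$. Its rank is at most $n/L^2=\eta^4n/k$, so (3) applies and $\|QM'\|_F^2\le\eta^2n$. Since
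$$T'=QN=QM-QM^{\rm int}-Q(M^{\rm str}-M')-QM',$$
we obtain
$$\|T\|\le L,\qquad\|T'\|_F\le5\eta\sqrt n.\tag{4}$$
The rows of $T$ are orthogonal projections of the rows of $N$, so they have length at most 1.

Define the backward signal $U=T^{\mathsf T}(Y-q)\in\mathbb R^n$. By Lemma 2(a), (2) and (4),
$$\sum_iEU_i^2\le2n,\qquad\sum_iE[X_iU_i]=\sum_{j,i}T_{ji}M_{ji}\ge\|N\|_F^2-5\eta n\ge cn.\tag{5}$$

*Step 3. The backward signal contains an echo of the input.* Choose a nondecreasing $C^2$ function $g$, equal to 0 on $(-\infty,-s]$ and to 1 on $[s,\infty)$, with $g'\le1/s$ and $|g''|\le C/s^2$. Lemma 1(a) gives $P(|S_j|\le s)\le Cs$.

Let $\Lambda$ be the $n\times m$ matrix with entries $\Lambda_{ij}=N_{ji}w_{ji}$. By Cauchy–Schwarz and (2),
$$\sum_i|\Lambda_{ij}|\le1,\qquad\|\Lambda\|_F\le\tau\sqrt n.\tag{6}$$
Put
$$A_i=\sum_j\Lambda_{ij}\,g'(S_j^i),\qquad\bar A_i=\sum_j\Lambda_{ij}\,g'(S_j),\qquad V_i=\sum_jT_{ji}\big(g(S_j^i)-q_j\big).$$
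The pair $(A_i,V_i)$ is independent of $X_i$. Only weak synapses occur in $\Lambda$, so $E|A-\bar A|_1\le C\tau n/s^2$. Also $Eg'(S_j)\le C$. Hence
$$E|A-\bar A|_1\le C\eta n,\qquad E|A|_1\le Cn.\tag{7}$$

We claim that
$$\sum_iE|U_i-V_i-A_iX_i|\le C\eta n.\tag{8}$$
With $\Delta_{ji}=g(S_j)-g(S_j^i)$, the quantity $U_i-V_i-A_iX_i$ equals
$$\sum_jT_{ji}\big(Y_j-g(S_j)\big)+\sum_jN_{ji}\big(\Delta_{ji}-w_{ji}X_i\,g'(S_j^i)\big)-\sum_jT'_{ji}\Delta_{ji}.$$

The first sum contributes to (8) at most
$$\sqrt n\,L\Big(\sum_jP(|S_j|\le s)\Big)^{1/2}\le CL\sqrt s\,n=C\eta n.$$
By Taylor's theorem and (2), the second contributes at most
$$Cs^{-2}\sum_{j,i}|N_{ji}|w_{ji}^2\le C\tau n/s^2\le C\eta n.$$

The third sum may involve strong synapses, and here we use monotonicity. Let $X$ be an input, and let $\phi$ be bounded and nondecreasing with $\phi(0)=0$. Conditionally on either event $X>0$ or $X<0$, the variable $|\phi(X)|$ is a nondecreasing function of $|X|$, so the two are nonnegatively correlated. On either event the conditional mean of $|X|$ is at least $\frac12E|X|\ge\frac12\kappa^{-1/2}$. Therefore
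$$E|\phi(X)|\le2\sqrt\kappa\;E[X\phi(X)].$$
Apply this, conditionally on everything but $X_i$, to $\phi(x)=\pm(g(S_j^i+w_{ji}x)-g(S_j^i))$, where the sign is that of $w_{ji}$. It gives
$$E|\Delta_{ji}|\le C\,\big|E[X_i\,g(S_j)]\big|.$$
By Bessel's inequality, $\sum_{j,i}(E|\Delta_{ji}|)^2\le Cn$. The third sum thus contributes at most $C\|T'\|_F\sqrt n\le C\eta n$. This proves (8).

*Step 4. The echo coefficients have few possible values.* We construct a fixed set $\mathcal A\subset\mathbb R^n$ with $\ln|\mathcal A|\le sn$, such that $\bar A$ always lies within $\ell^1$ distance $2\eta n$ of $\mathcal A$.

We have $\bar A=\Lambda u$ for a vector $u$ with $|u|\le\sqrt n/s$. Put $\sigma=\eta s$. Let $\Pi$ project on the span of the right singular vectors of $\Lambda$ whose singular values exceed $\sigma$. By (6) its rank $r$ is at most $\tau^2n/\sigma^2$. Moreover,
$$|\Lambda(u-\Pi u)|_1\le\sqrt n\,\sigma|u|\le\eta n.$$

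The ball of radius $\sqrt n/s$ in the range of $\Pi$ can be covered by at most $(3/\sigma)^r$ balls of radius $\eta\sqrt n$. If $u'$ is the center of one containing $\Pi u$, then by (6),
$$|\Lambda(\Pi u-u')|_1\le|\Pi u-u'|_1\le\eta n.$$
Let $\mathcal A$ consist of the images $\Lambda u'$ of the centers. Then $\ln|\mathcal A|\le3\tau^2n/\sigma^3=3\sigma^3n\le sn$.

*Step 5. The backward signal is nearly Gaussian.* Let $G_i$ be centered Gaussian with variance $\sum_jN_{ji}^2q_j(1-q_j)$, independent of everything else. Then $\sum_iEG_i^2\le n$. Choose any $\psi_1,\dots,\psi_n\in\Psi$. For $a\in\mathbb R^n$ put
$$f_a(y)=\sum_i\psi_i\big(a_i,(T^{\mathsf T}(y-q))_i\big),\qquad\mu(a)=\sum_iE\psi_i(a_i,G_i).$$
Both are 1-Lipschitz in $a$ for the $\ell^1$ norm.

Fix $y$, and let $z\in[-1,1]^n$ be the vector of the derivatives $\partial_u\psi_i$ at the arguments displayed. The rows of $T$ have length at most 1, so Taylor's theorem gives $|f_a(y)-f_a(y^j)|\le|(Tz)_j|+\frac12$. Hence
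$$\sum_j\big(f_a(y)-f_a(y^j)\big)^2\le3L^2n.$$
Each of $R$, $\ln|\mathcal A|$ and $\ln2$ is at most $sn$, the last because $n>k^+\ge1/s$. By Lemma 2(b),
$$E\max_{a\in\mathcal A}\big(f_a(Y)-Ef_a(Y^*)\big)\le6L\sqrt s\,n=6\eta n.$$

Next we compare $Ef_a(Y^*)$ with $\mu(a)$. The coordinates of $Y^*$ are independent, so replacing $T$ by $N$ changes $Ef_a(Y^*)$ by at most $\sqrt n\,\|T'\|_F$. Then replace the summands $N_{ji}(Y_j^*-q_j)$, one at a time, by Gaussians of the same variance, as in Lindeberg's proof of the central limit theorem. By the bound on third derivatives, the total change is at most $C\sum_{j,i}|N_{ji}|^3\le C\tau n$. Thus $|Ef_a(Y^*)-\mu(a)|\le C\eta n$ for every $a$.

By Step 4, at every sample point,
$$f_A(Y)-\mu(A)\le\max_{a\in\mathcal A}\big(f_a(Y)-\mu(a)\big)+4\eta n+2|A-\bar A|_1.$$
Take expectations and use (7). The $\psi_i$ were arbitrary and $\Psi$ is closed under negation, so
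$$\sum_i\ \sup_{\psi\in\Psi}\big|E\psi(A_i,U_i)-E\psi(A_i,G_i)\big|\le C\eta n.\tag{9}$$

*Step 6. Choice of one input.* By (5), the numbers $e_i=E[X_iU_i]$ satisfy $\sum e_i\ge cn$ and $\sum e_i^2\le2n$. By Cauchy–Schwarz, at least $c^2n/8$ of them are at least $c/2$.

Let $\rho_i$ be the sum of the $i$th terms of (8) and (9). The nonnegative quantities
$$E|A_i|+EU_i^2+EG_i^2+\rho_i/\eta$$
have sum at most $Cn$. So there is an index $i$ with $e_i\ge c/2$ for which this quantity is at most $C$.

The variables $X_i,A_i,V_i,U_i,G_i$ now satisfy conditions (i) and (ii) of Lemma 3 with a constant $b$ independent of $\eta$. They satisfy condition (iii) with $C\eta$ in place of $\rho$. For small $\eta$ this contradicts the lemma. ∎

An example shows the scope of the theorem. Take as weights the rows of a Hadamard matrix of order $n$, with thresholds zero. For fixed $K$ and large $n$, every neuron is $(K,\frac14)$-diffuse. With Gaussian inputs the outputs are exactly independent. Thus, among identically distributed standardized inputs with finite fourth moment, the Gaussian law is the only exception. With fair $\pm1$ inputs, the central limit theorem makes every fixed number of outputs asymptotically independent, although the whole population has redundancy of order $n$.

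The number of diffuse neurons must also be proportional to $n$. Majorities over $n/k$ disjoint sets of $k$ fair inputs are independent, and they are diffuse when $k$ is large.

Theorem 1 applies to summation in time as well as in space.

**THEOREM 2.** *Let $(X_t)$ be independent with a common law in an admissible $\mathcal P$, and let a single neuron fire according to $Y_t=\mathbf 1[\sum_{u=0}^dw_uX_{t-u}\ge\theta]$, with $\theta$ constant. Take $\delta,K,\varepsilon$ as in Theorem 1. If the neuron is $(K,\delta)$-diffuse, the entropy rate of its output is at most $H(Y_0)-\varepsilon$, whatever the length $d$.*

*Proof.* The outputs $Y_1,\dots,Y_m$ form a layer on $m+d$ inputs, and $m\ge\delta(m+d)$ for large $m$. Hence $H(Y_1,\dots,Y_m)\le mH(Y_0)-\varepsilon m$. ∎

## 3. The Theory: Nets with Circles

A *closed net* of $n$ neurons is a map $F:\{\pm1\}^n\to\{\pm1\}^n$ of the form
$$F(x)_j=\operatorname{sgn}\Big(\sum_iw_{ji}x_i-\theta_j\Big),\qquad\operatorname{sgn}0=1,$$
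with constant thresholds. It may contain any circles. Afferents held constant are absorbed into the thresholds. Throughout this section $X$ is uniform on $\{\pm1\}^n$, so one step of the net is a layer, with its outputs written as $\pm1$.

The **loss** of the net is
$$\mathcal L(F)=H(X\mid F(X))=E\ln\big|F^{-1}(F(X))\big|=n\ln2-H(F(X)).$$
It vanishes exactly when the net is reversible. All later states are functions of $F(X)$, so the loss is also the uncertainty about the initial state that remains when the entire subsequent history is known.

Let $h$ be the binary entropy function. Suppose two random vectors $Y,Y'$ of $n$ bits differ in an expected fraction $\rho$ of their coordinates. By subadditivity and concavity, the pattern of their differences has entropy at most $nh(\rho)$. Therefore
$$H(Y\mid Y')\le nh(\rho),\qquad|H(Y)-H(Y')|\le nh(\rho).\tag{10}$$

**THEOREM 3.** *For every $\delta\in(0,1)$ there are $K$ and $\varepsilon>0$ such that, in any closed net with $\mathcal L(F)<\varepsilon n$, fewer than $\delta n$ neurons are $(K,\delta)$-diffuse. By deleting synapses one obtains a net $F'$, with at most $K$ synapses on each neuron, such that $F(X)$ and $F'(X)$ differ in an expected number of coordinates at most $2\delta n$. In particular this holds for every reversible net.*

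*Proof.* Each output has entropy at most $\ln2$, so the redundancy is at most $\mathcal L(F)$. Theorem 1 gives the first assertion. Prune each local neuron as its definition permits, and delete all synapses on the other neurons. Each of the two groups contributes at most $\delta n$ expected differences. ∎

Together with (10), this characterizes the nets that forget little. A sequence of closed nets has loss $o(n)$ if and only if, for every $\delta>0$, there is a $K$ such that all its sufficiently large members are within expected distance $\delta n$ of nets with at most $K$ synapses per neuron and loss at most $\delta n$.

The local neurons need not merely copy their inputs. Take zero thresholds and
$$W=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},\qquad W^{\mathsf T}W=3I.$$
Each neuron takes a majority of three signed inputs. The entries of $Wx$ are odd and their squares sum to 12. So one of them, say the $k$th, is $\pm3$, and the others are $\pm1$. With $y=F(x)$ and $\mathbf e_k$ the $k$th unit vector, we have $Wx=y+2y_k\mathbf e_k$. Also $y_kW^{\mathsf T}\mathbf e_k=x-x_k\mathbf e_k$, since all three inputs to neuron $k$ agree. It follows that
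$$W^{\mathsf T}y=x+2x_k\mathbf e_k,$$
and so $x=\operatorname{sgn}(W^{\mathsf T}y)$. Disjoint copies give arbitrarily large reversible nets in which every neuron can be fired in several ways. Disjunction alone therefore does not produce irreciprocity.

We next give a sufficient condition that can be read from the weights. Call neuron $j$ **$\tau$-regular** if its weight vector $w_j$ is nonzero and $|w_{ji}|\le\tau|w_j|$ for all $i$. A neuron with at least $\tau^{-2}$ synapses, all of equal strength and of either sign, is an example.

**THEOREM 4.** *For every $\delta\in(0,1]$ there are $\tau,c>0$ with the following property. Let $Y$ be the output of $m\le(1+c)n$ neurons with constant thresholds, reading a uniform $X\in\{\pm1\}^n$. If at least $\delta n$ of them are $\tau$-regular, then*
$$H(X\mid Y)\ge cn,$$
*and every estimate of $X$ from $Y$ is wrong in an expected number of coordinates at least $cn$. In particular, there are absolute constants $\tau_0,c_0>0$ such that every closed net of $\tau_0$-regular neurons has loss at least $c_0n$.*

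*Proof.* Call a neuron *lopsided* if one of its two outputs has probability below $\frac14$. If at least $\delta n/2$ neurons are lopsided, then
$$H(Y)\le m\ln2-\tfrac12\delta n\big(\ln2-h(\tfrac14)\big).$$

Otherwise at least $\delta n/2$ neurons are regular and not lopsided. Take $K,\varepsilon$ from Theorem 1 for $\delta'=\min(\delta/2,1/8)$. We show that these neurons are $(K,\delta')$-diffuse when $\tau$ is small.

Normalize $|w_j|=1$ and let $k\le K$. The $k$ strongest inputs contribute at most $K\tau$ in absolute value. The sum $Z$ of the remaining terms has variance at least $1-K\tau^2\ge\frac12$. By Lemma 1(a), $Y_j$ differs from $\operatorname{sgn}(Z-\theta_j)$ with probability at most $2K\tau+C\tau<\frac1{16}$. This last variable is independent of $Y_j^{[k]}$, and takes each value with probability greater than $\frac3{16}$. Hence $P(Y_j\ne Y_j^{[k]})>\frac18$, as required. Theorem 1 now gives $H(Y)\le m\ln2-\varepsilon n$.

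In both cases $H(Y)\le m\ln2-c'n$, with $c'>0$ depending only on $\delta$. For small $c$,
$$H(X\mid Y)=n\ln2-H(Y)\ge(c'-c\ln2)n\ge c'n/2.$$
By (10), an estimate with expected error fraction $\rho$ has $h(\rho)\ge c'/2$. Decreasing $c$ gives both assertions. ∎

With a bound on the norm of the weight matrix, the conclusion becomes a count of states, with no reference to probability.

**THEOREM 5.** *For every $L\ge1$ there are $\tau,c>0$ with the following property. Let the weight matrix $W$ of a closed net have rows of length 1, entries at most $\tau$ in absolute value, and $\|W\|\le L$. Then, whatever the thresholds, at most $2^{(1-c)n}$ states have a predecessor. In particular, every cycle of the net has length at most $2^{(1-c)n}$.*

*Proof.* Suppose that $2^ne^{-\beta n}$ states have a predecessor. Choose one predecessor for each, and let $X'$ be uniform on the chosen states. Its relative entropy with respect to $X$ is $\beta n$.

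Marton's (1986) inequality says that a law at relative entropy $D$ from a product law on $n$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{nD}$. Under such a coupling,
$$E|W(X-X')|^2\le4L^2\sqrt\beta\,n.$$

Fix $r>0$. The $j$th coordinates of $F(X)$ and $F(X')$ can differ only if $|(WX)_j-\theta_j|\le r$ or $|(W(X-X'))_j|>r$. By Lemma 1(a) and Markov's inequality, the expected fraction of differences satisfies
$$\rho\le2r+C\tau+4L^2\sqrt\beta/r^2.$$

Now $H(F(X'))=n\ln2-\beta n$. For $\tau\le\tau_0$, Theorem 4 gives $H(F(X))\le n\ln2-c_0n$. By (10),
$$c_0\le\beta+h(\rho).$$
Fix $r$ and $\tau$ sufficiently small in terms of $c_0$. The last two displays then bound $\beta$ below by a positive constant depending only on $L$. ∎

For $L=1$ and zero thresholds this is a fact of geometry: a cube rotated by an orthogonal matrix with sufficiently small entries has vertices in only an exponentially small fraction of the orthants.

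The bound on the norm cannot be dropped. For even $n$, the net $F(x)_j=\operatorname{sgn}(\sum_ix_i-2x_j)$ has all its synapses of equal strength. Yet it sends each of the $\binom n{n/2}$ states with $\sum_i x_i=0$ to its negative.

## 4. Consequences

The irreciprocity asserted by McCulloch and Pitts can now be given a definite hypothesis and a definite size. Suppose all initial states of a closed net are equally likely, and a fixed fraction of its neurons sum many inputs with none dominant. Then a fixed fraction of the initial state is beyond recovery after one synaptic delay. No adjustment of weights or thresholds prevents this so long as those neurons remain regular, and later observation of the net does not repair it.

The conclusion depends on the threshold law. If a neuron could multiply one input by a threshold function of others, the map
$$(x,x')\mapsto\big(x,\ (x'_j\operatorname{sgn}(Wx)_j)_j\big)$$
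would be reversible for every $W$. It also depends on the number of neurons, since enough additional neurons can hold a copy of the state.

For sensory coding, suppose the afferent signals are arbitrary linear mixtures of $n$ independent sources with admissible laws. A threshold function of the afferents is then a threshold function of the sources, and Theorem 1 applies to these. In a code with redundancy below $\varepsilon n$, all but $\delta n$ neurons must respond, up to error $\delta$, to at most $K$ sources each. Any process that brings such a layer close to independence must therefore come close to separating the sources into small groups, although each neuron reports only one bit.

For the statistics of activity, suppose the neurons of a net fire independently at one instant, with probabilities bounded away from 0 and 1, and that a fixed fraction of them are diffuse. Since redundancy is the least relative entropy to a product law, the next state is at relative entropy of order $n$ from every law of independent firing. This remains so with threshold noise independent of the state. As the Hadamard example shows, the dependence may be asymptotically invisible in every record of a fixed number of neurons.

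Three questions remain open. The proof uses compactness and gives no useful numerical constants, so the least loss per neuron in a large regular net is unknown. The theorems concern a fixed fraction of the neurons, and do not decide whether a reversible net can contain even one majority of very many inputs. Finally, the inputs were assumed independent. The last example of Section 3 shows that some such assumption is needed, and it remains to find which correlated states a diffuse net can preserve.

## Literature

Barbier, J., F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* 116, 5451–5460.

Barlow, H. B. 1989. Unsupervised learning. *Neural Computation* 1, 295–311.

Bell, A. J. and T. J. Sejnowski. 1995. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation* 7, 1129–1159.

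Boucheron, S., G. Lugosi and P. Massart. 2013. *Concentration Inequalities.* Oxford University Press.

Chatterjee, S. and A. Dembo. 2016. Nonlinear large deviations. *Adv. Math.* 299, 396–450.

Chvátal, V. and M. Goldsmith. 2012. Can brains generate random numbers? arXiv:1208.6451.

Comon, P. 1994. Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Cramér, H. 1936. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

Gabrié, M., A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová. 2018. Entropy and mutual information in models of deep neural networks. *Advances in Neural Information Processing Systems* 31.

Gardner, E. and B. Derrida. 1989. Three unfinished works on the optimal storage capacity of networks. *J. Phys. A* 22, 1983–1994.

Györgyi, G. 1990. First-order transition to perfect generalization in a neural network with binary synapses. *Phys. Rev. A* 41, 7097–7100.

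Kleene, S. C. 1956. Representation of events in nerve nets and finite automata. In *Automata Studies*, 3–41. Princeton University Press.

Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 445–446.

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 115–133.

Muscinelli, S. P., W. Gerstner and J. Brea. 2017. Exponentially long orbits in Hopfield neural networks. *Neural Computation* 29, 458–484.

Nadal, J.-P. and N. Parga. 1994. Nonlinear neurons in the low-noise limit: a factorial code maximizes information transfer. *Network* 5, 565–581.

Petrov, V. V. 1995. *Limit Theorems of Probability Theory.* Oxford University Press.

Servedio, R. A. 2007. Every linear threshold function has a low-weight approximator. *Computational Complexity* 16, 180–209.
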